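# Distinguishing non-sister convergence from gene flow: Four-taxon inequalities for equal-input models on all phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence-divergence models (CDMs) have been proposed as models both of replicated evolution and of gradual gene flow. We ask whether gene flow can reproduce their site pattern distributions. Under equal-input substitution, we prove four-taxon inequalities that hold on every phylogenetic network, however many reticulations it has. They also hold with incomplete lineage sorting, continuous migration and unsampled populations. Now consider a CDM with a non-converging outgroup and no sister convergence. With at least four states, as for nucleotides, it violates the inequalities at every parameter value unless it is a tree. With two states of unequal frequency, the same holds under an explicit condition on the amount of convergence, which is asymptotically sharp. In contrast, a CDM with only pairwise sister convergence is always reproduced by a network with unsampled lineages. The inequalities give a test for convergence whose level is controlled uniformly over all of these gene flow histories.

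**Keywords:** phylogenetics, convergence-divergence models, phylogenetic networks, gene flow, structured coalescent, distinguishability

## 1 Convergence and gene flow as competing explanations

Two taxa that are not sisters sometimes resemble each other more than a phylogenetic tree allows. One explanation is gene flow, where states are copied between lineages. Another is convergence, where separate lineages acquire the same new state, perhaps under similar selection. Evidence against a tree does not by itself decide between them.

Convergence-divergence models (CDMs) originate in Sumner et al. (2012). Mitchell et al. (2018) presented them as a species-level analogue of isolation with migration (Hey 2010), and argued from their limiting behavior that they differ from network models. Mitchell and Holland (2025) developed inference for $N$ taxa and proposed CDMs for both gradual gene flow and replicated evolution. The distinguishability results in these articles compare CDMs with trees and with each other. They leave open whether a sufficiently complicated history of gene flow produces exactly the same data.

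The difficulty is that the competing history is unrestricted. A constraint derived for one network, or for networks of bounded level, cannot exclude it. The closest earlier constraint without such a bound is the trinet inequality for the Jukes–Cantor model. It was found by Englander et al. (2025) and established for arbitrary level by Brits et al. (2026), who used it to distinguish networks from trees. However, convergence between two lineages on three taxa is itself reproduced by a network (Proposition 11), so a three-taxon constraint cannot detect it.

Here we find four-taxon inequalities satisfied by all networks, and all limits of networks, under equal-input substitution (Theorem 3). The trinet inequality is a $2\times2$ minor of one of them. Our main result, Theorem 8, concerns CDMs with at least four states, a non-converging outgroup and no sister convergence. Among these, *the only CDMs that gene flow can reproduce, or approximate arbitrarily well, are the trees*. Convergence may be arbitrarily strong, repeated or nested, and may involve many lineages at once. Theorem 9 and Proposition 10 treat the 2-state model of Mitchell and Holland, where a further condition is needed. Theorem 13 gives a statistical test.

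## 2 Modeling convergence and gene flow with random partitions

Fix $\kappa\ge2$ states and a distribution $\pi$ on them with positive entries. Under the *equal-input* model, the state of a lineage is redrawn from $\pi$ at the points of a Poisson process. We call each redrawing a *reset*. For $\kappa=4$ this is the model of Felsenstein (1981), which includes Jukes–Cantor. For $\kappa=2$ it is the general stationary model. Rates may vary over lineages and time, but not over sites.

Every observed state comes from one draw, made at the root or at a reset. Write $x\sim y$ if the states of taxa $x$ and $y$ come from the same draw. This defines a random *origin partition* of the taxa. The site pattern is obtained by *coloring* its blocks independently according to $\pi$. This representation is standard; see Casanellas and Steel (2017) and Steif and Tykesson (2019).

Gene flow and convergence generate the partition differently. Under gene flow, each lineage chooses its own source. Under convergence, one reset can separate several lineages from their ancestors at once, as in the common shock model of Marshall and Olkin (1967).

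## 3 Definitions and assumptions

### 3.1 CDMs

**Definition 1.** A *CDM* has a rooted binary *principal tree*, ultrametric in time, whose edges have positive duration. Time is divided into finitely many *epochs*, and speciation occurs only at their boundaries. In each epoch the edges present are partitioned into groups, each with a positive rate. The root state is drawn from $\pi$. Each group is reset independently at its rate, and a reset gives all edges of the group one common draw from $\pi$. A group with at least two edges is a *convergence group*.

For $\kappa=2$, take $\pi=(\beta,\alpha)/(\alpha+\beta)$ and give group $r$ the rate $\alpha_r+\beta_r$. This recovers the rate matrices in Proposition 1 of Mitchell and Holland (2025). For $\kappa>2$, Definition 1 is the equal-input extension of their model, and merging the states into two classes returns their model.

A reset *hits* all taxa descended from the edges of its group. Thus $x\sim y$ exactly when the last reset hitting $x$ is also the last hitting $y$, or neither is hit. The *length* of an edge is the expected number of resets on it. Two taxa *converge* in a group if they descend from distinct edges of it. Their *total convergence* is the expected number of resets of all such groups.

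We use two assumptions, always stating when they are required.

- **(O)** An outgroup taxon $o$ is a child of the root, and its edge is in no convergence group.
- **(S)** No convergence group contains two sister edges.

These are Assumptions 2, 3 and 10 of Mitchell and Holland. We do not need their Assumptions 4–9 or their genericity assumption.

### 3.2 Gene flow

**Definition 2.** A *network* is a finite directed acyclic graph with taxa placed at vertices. Each parent $u$ of a vertex $v$ has a weight $h_{vu}\ge0$, with $\sum_u h_{vu}\le1$. Independently, each vertex $v$ copies the state of $u$ with probability $h_{vu}$, and with the remaining probability makes a new draw.

A *gene flow law* is a limit of laws of origin partitions of networks. A *gene flow distribution* is a site pattern distribution obtained by coloring a gene flow law with any state distribution.

The usual displayed-tree model is the case where $h_{vu}$ is the inheritance probability of the edge times $e^{-\text{length}}$. Extra parentless vertices represent unsampled lineages, and are limits of long edges. Gene flow laws form a compact set, and restrict to gene flow laws on subsets of taxa.

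By a *structured coalescent* we mean a model with finitely many populations and epochs, described backwards in time. Lineages move independently between populations, at constant rates within epochs and with given probabilities at epoch boundaries. Pairs of lineages in the same population merge, and lineages are reset, at positive rates depending on the population and epoch. This includes isolation with migration and the network multispecies coalescent (Yu et al. 2012).

**Proposition 1.** *The origin partition of a structured coalescent has a gene flow law.*

The next proposition records how much of the partition can be observed. Let $r_{xy}$, $r_{xyz}$ and $r_{xyzw}$ be the probabilities that the indicated taxa lie in one block. Let $p_{xy|zw}=\mathbb P(x\sim y,\ z\sim w)$.

**Proposition 2.** *(a) If $\kappa\ge4$, the site pattern distribution on four taxa determines their partition law, by a rational map with no poles where $\pi$ is positive.*

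*(b) If $\kappa=2$, let $\xi_x$ be the state of $x$ standardized to mean $0$ and variance $1$, with third and fourth moments $\mu_3$ and $\mu_4$. For distinct taxa,*

$$\mathbb E\xi_x\xi_y=r_{xy},\qquad \mathbb E\xi_x\xi_y\xi_z=\mu_3r_{xyz},$$

$$\mathbb E\xi_x\xi_y\xi_z\xi_w=p_{xy|zw}+p_{xz|yw}+p_{xw|yz}+(\mu_4-3)r_{xyzw}.$$

*Moreover, $\mu_3\ne0$ if $\pi$ is not uniform.*

See Appendix A for the proofs.

## 4 Inequalities satisfied by all gene flow laws

For taxa $x,y,z,w$, not necessarily distinct, define

$$\Pi_{xy|zw}=r_{xy}r_{zw},\qquad C_{xy|zw}=p_{xy|zw}-\Pi_{xy|zw},$$

$$M_{xy|zw}=r_{xyzw}+\tfrac12\left(C_{xy|zw}-C_{xz|yw}-C_{xw|yz}\right).$$

**Theorem 3.** *Every gene flow law has the following properties.*

1. *For all $x,y$, the matrix $(M_{xy|zw})_{z,w}$ is positive semidefinite.*
2. *For all $x,y,z,w$ and all real $t$,*
$$H_{xy|zw}(t):=t^2\,\Pi_{xy|zw}-2t\,(r_{xyzw}-C_{xy|zw})+M_{xy|zw}-C_{xy|zw}\ \ge\ 0.$$

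We call a partition law *admissible* if it has these two properties.

Put $\Delta_{xyz}=r_{xy}r_{xz}r_{yz}-r_{xyz}^2$, which vanishes on trees. The trinet inequality is $\Delta_{xyz}\ge0$. Theorem 3 implies that when one triple is nearly tree-like, its relationship with any fourth taxon is tightly constrained.

To state this, fix taxa $o,a,b,c$ with $r_{oab}>0$ and write $\delta=r_{oabc}$. For $\{i,j,k\}=\{o,a,b\}$, abbreviate the subscript $ic|jk$ to $i$, and define

$$m_i=\frac{r_{oab}\,r_{jkc}}{r_{jk}},\qquad R_i=C_i-2\delta+m_j+m_k.$$

**Corollary 4.** *For an admissible law, every $\Delta_{xyz}$ is non-negative, and*

$$|R_i|\le\sqrt{\Delta_{oab}}\left(\frac{\sqrt{\Delta_{ijc}}}{r_{ij}}+\frac{\sqrt{\Delta_{ikc}}}{r_{ik}}\right).\tag{1}$$

*If $\Delta_{oab}=0$, then $M_i=m_i$ and $R_i=0$ for all $i$.*

See Appendix B for the proofs.

## 5 Distinguishability of CDMs from gene flow

### 5.1 Distinguishability on four taxa

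Consider a CDM satisfying (O), and three taxa $a,b,c$ other than $o$. The *type* of a reset is the subset of $\{o,a,b,c\}$ that it hits. Let $\ell$, $A$ and $B$ be the expected numbers of resets of types $ab$, $ac$ and $bc$. Put

$$f=1-e^{-A},\qquad g=1-e^{-B}.$$

We call the pair $a,b$ *isolated* if there is a time $t_0$ before which every reset hits both or neither, and after which no reset hits both. Taxa that never converge are isolated, with $t_0$ their speciation time.

**Proposition 5.** *Assume (O) and that $a,b$ are isolated. Then $\Delta_{oab}=0$. There are numbers $\omega\le1-e^{-\ell}$ and $J_a,J_b\ge0$, with*

$$(1-f)J_a+(1-g)J_b\ge fg,\tag{2}$$

*such that*

$$(m_o,m_a,m_b)=\delta\,(1-\omega,\,1-f,\,1-g),\qquad \Pi_o=\delta e^{\ell}(1-f)(1-g),$$

$$R_o=\delta\left[(e^\ell-1)(f+g-fg)-fg\right],\qquad R_a=\delta(J_a-\omega g),\qquad R_b=\delta(J_b-\omega f).$$

The right side of (1) is therefore zero. The next theorem determines exactly when the left side can also vanish.

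**Theorem 6.** *Assume (O) and that $a,b$ are isolated. The following are equivalent for the partition law on $\{o,a,b,c\}$.*

1. *It is a gene flow law.*
2. *It is admissible.*
3. *At most one of $\ell,A,B$ is positive.*

See Appendix C for the proofs.

### 5.2 Distinguishability on $N$ taxa

**Proposition 7.** *Suppose a CDM satisfies (O) and (S) and has a convergence group. Then its principal tree displays a quartet $(o,((a,b),c))$ with the following properties.*

- *The taxa $a$ and $b$ never converge.*
- *$\ell$ is the length of a non-empty path of internal edges, and $\omega=1-e^{-\ell}$.*
- *$A$ and $B$ are the total convergence of $a$ with $c$ and of $b$ with $c$, and $A>0$.*

See Appendix D for the proof. We call such a quartet a *witness*. On a witness, the formula for $R_o$ becomes

$$R_o=\delta e^{\ell}\left[\omega(f+g)-fg\right].\tag{3}$$

**Theorem 8.** *Let $\kappa\ge4$. Suppose a CDM satisfies (O) and (S) and has at least one convergence group. Then, at every parameter value, its site pattern distribution is at positive distance from the set of gene flow distributions. This already holds for its marginal on any witness.*

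*Proof.* On a witness, $\ell>0$ and $A>0$. By Theorem 6, the partition law is not admissible. Any coloring with the same site pattern distribution uses the same $\pi$, since $\pi$ is the one-taxon marginal. By Proposition 2(a), it also has the same partition law. So the distribution is not a gene flow distribution, by Theorem 3. The distance is positive by compactness. ∎

### 5.3 Distinguishability with two states

With two states, the site patterns do not determine $\delta$. The second part of Theorem 3 compensates for this, up to a threshold.

**Theorem 9.** *Let $\kappa=2$, with $\pi$ not uniform. Suppose a CDM satisfies (O) and (S) and has a witness with*

$$\omega(f+g)\ge fg.\tag{4}$$

*Then its site pattern distribution on the witness is at positive distance from the set of gene flow distributions. Every witness satisfies (4) if either of the following holds.*

- *The total convergence of each pair of taxa is at most the length of the shortest internal edge.*
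- *No taxon takes part in two convergence groups.*

Condition (4) cannot be removed, or weakened by a constant factor. Consider the CDM on $(o,((a,b),c))$ with all rates $1$, root at time $0$, further speciations at times $1$ and $1+\ell$, and leaves at time $6$. Let $a,c$ converge during $[2,2+A]$ and $b,c$ during $[3,3+B]$. Up to labels, this is CDM 5 of Mitchell and Holland. Choose $f=g=\epsilon$ and $\omega=\theta\epsilon$, so that (4) reads $\theta\ge\frac12$.

**Proposition 10.** *Fix $\kappa=2$, $\pi$ and $0<\theta<\frac12$. For all sufficiently small $\epsilon$, this CDM has exactly the site pattern distribution of a network.*

See Appendix E for the proofs. With four states, Theorem 8 applies to the same CDM. Thus recoding nucleotides as binary characters can erase the difference between convergence and gene flow.

### 5.4 Sister convergence

Assumption (S) cannot be dropped from Theorem 8.

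**Proposition 11.** *If every convergence group of a CDM consists of two sister edges, its partition law is that of a network.*

However, allowing sister convergence does not enable CDMs to reproduce ordinary hybridization.

**Proposition 12.** *Let $\kappa\ge4$. Consider a binary level-1 network with finite positive edge lengths, inheritance probabilities in $(0,1)$, and a leaf $o$ that is a child of the root. If it has a cycle with at least four vertices, no CDM satisfying (O) with outgroup $o$ has the same site pattern distribution.*

See Appendix F for the proofs.

## 6 Testing for convergence on $N$ taxa

Let $\mathcal I$ be the set of four-taxon distributions obtained by coloring admissible laws with any state distribution. It is a fixed compact semialgebraic set, so using it requires no search over networks. Distances are in the maximum norm.

Given $n$ independent and identically distributed sites and a level $\varepsilon$, put

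$$\eta_n=\sqrt{\frac{\log(2\kappa^4N^3/\varepsilon)}{2n}}.$$

We reject gene flow if, for some four taxa including $o$, the empirical distribution is more than $\eta_n$ from $\mathcal I$.

**Theorem 13.**

1. *Under every gene flow distribution and for every $n$, the test rejects with probability at most $\varepsilon$.*
2. *Under the hypotheses of Theorem 8 or 9, the witness distribution has distance $d>0$ from $\mathcal I$. The test rejects with probability at least $1-\varepsilon$ once $n>2d^{-2}\log(2\kappa^4N^3/\varepsilon)$.*
3. *Fix $\kappa\ge4$, $\pi$ and $L\ge1$. There is a constant $K$ such that $d\ge(f+g)/K$ for every witness with $\delta\ge e^{-L}$, $\ell\ge1/L$ and $f+g\le\omega$.*

See Appendix G for the proof.

In the setting of part 3, order $(f+g)^{-2}\log N$ sites suffice. The exponent $-2$ is optimal. Let convergence tend to zero on a fixed four-taxon tree. The chi-squared divergence of the CDM from that tree is $O((f+g)^2)$, so order $(f+g)^{-2}$ sites are needed to exclude even the tree.

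## 7 Discussion

Under equal-input substitution, and with the assumptions of Theorem 8 or 9, convergence leaves a signature that hybridization, migration and incomplete lineage sorting cannot produce in any combination. This supports the use of CDMs for processes that networks do not describe. It also means that these CDMs are not exact models of gradual gene flow, so a fitted non-sister convergence parameter should not be read directly as an amount of migration.

Several cases remain outside our results. We do not separate the models for two equally frequent states. We classify mixtures of sister and non-sister convergence only on quartets with an isolated pair. We do not treat rate variation across sites, other substitution models, or correlated movement of distinct lineages. A rejection by our test therefore points to convergence only if those effects can be excluded.

## Appendix A: Proofs of Propositions 1 and 2

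*Proof of Proposition 1.* We use the usual Wright–Fisher approximation (Notohara 1990). Take generations of length $1/n$. Represent a population with pairwise merger rate $1/s$ by $\lceil ns\rceil$ vertices per generation. Each vertex makes a new draw with probability equal to the reset rate divided by $n$. Otherwise, it chooses a population by the backward movement probabilities, and copies a uniformly chosen vertex of that population in the preceding generation.

Stopped at time $t$ in the past, this is a network. Within an epoch, the sampled lineages form a finite Markov chain with transition matrix $I+Q/n+O(n^{-2})$, where $Q$ is the generator of the structured coalescent with resets. At an epoch boundary, mergers and resets have probability $O(1/n)$. Let $n\to\infty$ and then $t\to\infty$. Every lineage is eventually reset, so the partition laws converge. ∎

*Proof of Proposition 2.* (a) The partition by equal states is a coarsening of the origin partition. Given any origin partition, the two are equal with positive probability, because there are at least as many states as blocks. Their laws are therefore related by a triangular matrix, polynomial in $\pi$, with positive diagonal. Finally, $\pi$ is the one-taxon marginal.

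(b) Given the partition, the expectation of a product factors over blocks. Blocks of sizes $1,2,3,4$ contribute $0,1,\mu_3,\mu_4$, which gives the formulas. Also $|\mu_3|=|\pi_0-\pi_1|/\sqrt{\pi_0\pi_1}$. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 4

The quantities $\Pi,C,M,H$ are unchanged by exchanging $x$ with $y$, $z$ with $w$, or the two pairs. Substituting in the definition of $M$ gives

$$M_{xy|zz}=r_{xz}r_{yz},\qquad M_{xy|xw}=r_{xyw}.\tag{5}$$

*Proof of Theorem 3.* Both properties are closed conditions, so it suffices to treat networks. We regard every vertex as a taxon and use induction on the number of vertices.

Let $v$ be a vertex with no children, and write $h_u=h_{vu}$. Deleting $v$ does not change the partition of the other vertices, and the choice made by $v$ is independent of that partition. If $v$ makes a new draw, it is a singleton. Hence, for $y,z,w\ne v$,

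$$r_{vy}=\sum_uh_ur_{uy},\qquad r_{vyzw}=\sum_uh_ur_{uyzw},\qquad p_{vy|zw}=\sum_uh_up_{uy|zw}.$$

This is the classical recursion for identity coefficients (Karigl 1981). Brits et al. (2026, Lemmas 2.5 and 2.6) use the same principle. It gives

$$M_{vy|zw}=\sum_uh_uM_{uy|zw},\qquad H_{vy|zw}=\sum_uh_uH_{uy|zw}\qquad(y,z,w\ne v).\tag{6}$$

For part 1 there are three cases, up to symmetry.

*Case $x=y$.* By (5), the matrix is $(r_{xz}r_{xw})_{z,w}$, which is positive semidefinite. This also starts the induction.

*Case $x=v\ne y$.* By (6), the submatrix indexed by $z,w\ne v$ is a non-negative combination of positive semidefinite matrices. By (5), row $v$ equals row $y$. Duplicating a row and its column preserves positive semidefiniteness.

*Case $x,y\ne v$.* By induction there are vectors $e_z$, for $z\ne v$, with $\langle e_z,e_w\rangle=M_{xy|zw}$. Put $e_v=\sum_uh_ue_u$. By (6), $\langle e_v,e_w\rangle=M_{xy|vw}$ for $w\ne v$. By (5) and the Cauchy–Schwarz inequality,

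$$\|e_v\|^2\le\Big(\sum_uh_u\sqrt{r_{xu}r_{yu}}\Big)^2\le r_{xv}r_{yv}=M_{xy|vv}.$$

So the matrix is a Gram matrix plus a non-negative diagonal matrix.

For part 2, first suppose that two of the four vertices coincide. By symmetry, $x=y$ or $x=z$. If $x=y$, then

$$H_{xx|zw}(t)=t^2r_{zw}-2tr_{xzw}+r_{xz}r_{xw}=t^2M_{zw|zz}-2tM_{zw|zx}+M_{zw|xx},$$

which is non-negative by part 1. If $x=z$, then (5) gives $H_{xy|xw}(t)=r_{xy}r_{xw}(t-1)^2$. If the four vertices are distinct, the claim follows by induction, using (6) when one of them is $v$. ∎

*Proof of Corollary 4.* If $r_{xy}=0$, then $\Delta_{xyz}=0$. Otherwise take Gram vectors $e_z$ for the pair $x,y$. By (5),

$$\|e_x\|^2=r_{xy},\qquad \langle e_x,e_z\rangle=r_{xyz},\qquad \|e_z\|^2=r_{xz}r_{yz}.$$

The component of $e_z$ orthogonal to $e_x$ thus has squared norm $\Delta_{xyz}/r_{xy}$, so $\Delta_{xyz}\ge0$. Applying Cauchy–Schwarz to two such components gives

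$$\left|M_{xy|zw}-\frac{r_{xyz}r_{xyw}}{r_{xy}}\right|\le\frac{\sqrt{\Delta_{xyz}\Delta_{xyw}}}{r_{xy}}.$$

In particular, $|M_i-m_i|\le\sqrt{\Delta_{oab}\Delta_{jkc}}/r_{jk}$. The definition of $M$ gives $M_j+M_k=2\delta-C_i$. Therefore $R_i=(m_j-M_j)+(m_k-M_k)$, and the claims follow. ∎

## Appendix C: Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Before $t_0$, the possible non-empty types are $o,abc,ab,c$. After $t_0$, they are $o,a,b,c,ac,bc$. Different types form independent Poisson processes.

Let $\lambda_0$ be the expected number of resets of type $o$ or $abc$. Let $\lambda_1$ be that of type $c$ before $t_0$. Let $\lambda_a,\lambda_b,\lambda_c$ be those of types $a,b,c$ after $t_0$. Put

$$\tau_o=e^{-\lambda_0-\ell},\qquad\tau_a=e^{-\lambda_a-A},\qquad\tau_b=e^{-\lambda_b-B}.$$

By (O), a set containing $o$ and another taxon lies in one block exactly when no reset hits it. Also, $a\sim b$ exactly when neither is hit after $t_0$. Hence $r_{ij}=\tau_i\tau_j$ for distinct $i,j\in\{o,a,b\}$, and $r_{oab}=\tau_o\tau_a\tau_b$. This gives $\Delta_{oab}=0$ and $m_i=\tau_ir_{jkc}$. The same observations give

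$$\delta=r_{oab}e^{-\lambda_1-\lambda_c},\quad r_{obc}=\delta e^{\lambda_a},\quad r_{oac}=\delta e^{\lambda_b},\quad r_{oc}=\delta e^{\ell+\lambda_a+\lambda_b},\quad p_o=\delta e^\ell.$$

The formulas for $m_a$, $m_b$, $\Pi_o$ and $R_o$ follow.

Let $\rho$ be the probability that $a\sim c$ at time $t_0$. Then $r_{abc}=\rho\tau_a\tau_be^{-\lambda_c}$, so $m_o=\delta(1-\omega)$, where we define

$$\omega=1-\rho e^{\lambda_1}.\tag{7}$$

If no reset of type $ab$ or $c$ occurs before $t_0$, then $a\sim c$ at $t_0$. So $\rho\ge e^{-\ell-\lambda_1}$ and $\omega\le1-e^{-\ell}$.

Let $\nu$ be the intensity measure of type $ac$. Let $A(t)$ and $B(t)$ be the expected numbers of resets of types $ac$ and $bc$ after time $t$. Let $\log F(t)$ be the expected number of resets of type $a$, $c$ or $ac$ before time $t$. The probability that none of these three types ever occurs is $\delta/r_{ob}$. So the probability that none occurs after $t$ is $F(t)\delta/r_{ob}$.

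Now $a\sim c$ in two disjoint ways. Either $a\sim c$ at $t_0$ and neither is hit later, or the last reset hitting either has type $ac$. Multiplying the sum of their probabilities by $r_{ob}/\delta$ gives

$$\Pi_a/\delta=(1-\omega)(1-g)+\int F(t)e^{-B(t)}\,\nu(dt).\tag{8}$$

On the event $o\sim b$, only types $a,c,ac$ occur. Therefore $p_a/\delta=1+\int F(t)\,\nu(dt)$. Subtracting (8),

$$C_a/\delta=\omega+g-\omega g+J_a,\qquad J_a:=\int F(t)\left(1-e^{-B(t)}\right)\nu(dt).$$

This gives $R_a$. Exchanging $a$ and $b$ defines $J_b$ and gives $R_b$.

Finally, $F(t)\ge e^{A-A(t)}$, so

$$(1-f)J_a\ge\int e^{-A(t)}\left(1-e^{-B(t)}\right)\nu(dt).$$

The right side is the probability that types $ac$ and $bc$ both occur, with the last such reset of type $bc$. Adding the symmetric bound gives the probability $fg$ that both occur. This proves (2). ∎

*Proof of Theorem 6.* Statement 1 implies statement 2 by Theorem 3.

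Assume statement 2. By Corollary 4 and Proposition 5,

$$(e^\ell-1)(f+g-fg)=fg,\qquad J_a=\omega g,\qquad J_b=\omega f.$$

Suppose $fg>0$. Then $\ell>0$. Since $\omega\le1-e^{-\ell}\le e^\ell-1$, inequality (2) gives

$$fg\le\omega(f+g-2fg)<(e^\ell-1)(f+g-fg)=fg,$$

a contradiction. So $fg=0$, and then either $\ell=0$ or $f=g=0$. This is statement 3.

Assume statement 3. We use the two-lineage construction of Appendix F, which does not depend on this theorem. If $A=B=0$, apply it to the lineages of $ab$ and $c$ from the root to $t_0$. Otherwise, by symmetry, $\ell=B=0$. Before $t_0$, the group containing the lineage of $a$ then always has type $abc$. Apply the construction to $a$ and $c$ after $t_0$. In both cases, all remaining segments are independent tree edges. ∎

## Appendix D: Proof of Proposition 7

Among the most recent common ancestors of converging pairs of taxa, choose a vertex $v$ with no other below it. By (O), $v$ is not the root. Let $X_1$ and $X_2$ be the sets of taxa below its two child edges. No two taxa within $X_1$ converge, and likewise for $X_2$.

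Take the earliest epoch in which a taxon of $X_1$ converges with a taxon of $X_2$, through edges $e_1$ and $e_2$. By (S), these are not both child edges of $v$. Say $e_1$ is not. Choose $a$ below $e_1$, $b\in X_1$ not below $e_1$, and $c$ below $e_2$.

The taxa $a,b$ never converge, and their speciation time $t_0$ is no later than the start of this epoch. Before $v$, the only types are $o$ and $abc$. Between $v$ and $t_0$, they are $o$, $ab$ and $c$, by the choice of epoch. Hence $\ell$ is the length of the path from $v$ to the most recent common ancestor of $a$ and $b$. Also $\rho=e^{-\ell-\lambda_1}$, so (7) gives $\omega=1-e^{-\ell}$.

The resets of groups in which $a,c$ converge are exactly those of type $ac$, and similarly for $b,c$. The chosen group gives $A>0$. ∎

## Appendix E: Proofs of Theorem 9 and Proposition 10

Consider an admissible law, marked by primes, that agrees with a witness on $r$ for all pairs and triples. Then $\Pi'_i=\Pi_i$, $m'_i=m_i$ and $\Delta'_{oab}=0$. Corollary 4 gives $M'_i=m_i$ and $R'_i=0$.

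By Proposition 2(b) and the definition of $R_i$,

$$\mathbb E\xi_o\xi_a\xi_b\xi_c=\sum_i(\Pi_i-2m_i+R_i)+(\mu_4+3)\delta,$$

and likewise for the primed law. So the two fourth moments agree exactly when

$$\delta'=\delta+\frac{R_o+R_a+R_b}{\mu_4+3}.\tag{9}$$

*Proof of Theorem 9.* Suppose a coloring of an admissible law gives the witness distribution. It uses the same $\pi$. Since $\mu_3\ne0$, the two laws agree on pairs and triples, and (9) holds.

Write $\sigma=f+g$. By (2), $J_a+J_b\ge fg$. With (3) and (4), this gives

$$\frac{R_o+R_a+R_b}{\delta}=e^\ell(\omega\sigma-fg)+J_a+J_b-\omega\sigma\ge(e^\ell-1)(\omega\sigma-fg)\ge0.$$

Thus $\delta'=\delta(1+\zeta)$ with $\zeta\ge0$. From $R'_o=0$ we get $C'_o=\delta(\sigma+2\zeta)$. Therefore

$$H'_o(t)/\delta=t^2e^\ell(1-\sigma+fg)-2t(1-\sigma-\zeta)+1-\omega-\sigma-2\zeta.$$

At $t=e^{-\ell}=1-\omega$, this equals

$$(1-\omega)fg-\omega\sigma-2\omega\zeta\le-\omega^2\sigma<0,$$

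contradicting admissibility. The distance is positive by compactness.

Under the first sufficient condition, $A\le\ell$. So $f\le\omega$, which gives (4). Under the second, $b$ could converge with $c$ only in the group where $a$ does. That would make $a$ and $b$ converge, so $g=0$ and (4) holds. ∎

*Proof of Proposition 10.* Define $\delta'$ by (9). The formulas of Appendix C give $J_a,J_b=O(\epsilon^2)$ and $R_i=O(\epsilon^2)$. Hence $\delta'/\delta=1+O(\epsilon^2)$.

Take the principal tree restricted to $o,a,b$, with its lengths. Let $v$ be the parent of $a$ and $b$. For $i\in\{o,a,b\}$, insert a vertex on the path from $v$ to $i$, at distance $\log s_i$ from $v$. Let $c$ copy that vertex with probability $n_i/r_{oab}$, and copy $v$ with probability $(\delta'-\sum_in_i)/r_{oab}$.

Conditioning on the choice of $c$ shows that this network has $r'_{oabc}=\delta'$ and

$$m'_i=\delta'-n_i(1-s_i^{-1}),\qquad \Pi'_i=\delta'+n_i(s_i-1)-\sum_{j\ne i}n_j(1-s_j^{-1}).$$

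Put $P_i=\delta'-m_i$ and $Q_i=\Pi_i+\delta'-m_j-m_k$. We obtain $m'_i=m_i$ and $\Pi'_i=\Pi_i$ by taking

$$s_i=\frac{Q_i}{P_i},\qquad n_i=\frac{P_iQ_i}{Q_i-P_i}.$$

It remains to check that these values define a network. By Proposition 5 and (8), up to errors $O(\epsilon^2)$,

$$P_o/\delta=\theta\epsilon,\qquad P_a/\delta=P_b/\delta=\epsilon,\qquad Q_a/\delta=e^2\epsilon,\qquad Q_b/\delta=e^4\epsilon.$$

Also, exactly,

$$(Q_o-P_o)/\delta=\frac{(1-\epsilon)^2}{1-\omega}+(1-\omega)-2(1-\epsilon)=\frac{(\epsilon-\omega)^2}{1-\omega}.$$

So $s_i>1$ and $n_i>0$ for small $\epsilon$. The distances $\log s_o,\log s_a,\log s_b$ tend to $0,2,4$, while the three path lengths tend to $7,5,5$. Further,

$$\frac{n_o+n_a+n_b}{\delta'}\to\frac{\theta^2}{(1-\theta)^2}<1,\qquad \frac{\delta'}{r_{oab}}\to e^{-5}<1.$$

Thus the positions and copying probabilities are valid for small $\epsilon$. The network and the CDM agree on pairs and triples, and by (9) on the fourth moment. Together with $\pi$, these moments determine a distribution of four binary variables. ∎

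## Appendix F: Proofs of Propositions 11 and 12

*The two-lineage construction.* Suppose lineages $a,b$ start from the state at a vertex $v$. They undergo independent Poisson resets of types $ab$, $a$ and $b$, with any time dependence. Let $q,q_a,q_b$ be the probabilities that these types do not occur. Then

$$r_{va}=qq_a,\qquad r_{vb}=qq_b,\qquad r_{vab}=qq_aq_b,$$

$$q_aq_b\le r_{ab}\le1-r_{va}-r_{vb}+2r_{vab}.$$

The upper bound is the probability that both or neither of $a,b$ share an origin with $v$. These four values of $r$ determine the partition law on $\{v,a,b\}$.

Introduce a parentless vertex $z$. Introduce a vertex $u$ that copies $v$ with probability $q$, and otherwise copies $z$. For $s\in[0,1]$, let $a$ copy $u$ with probability $q_a$ and $z$ with probability $s(1-q_a)$. Treat $b$ likewise.

This network has the required $r_{va},r_{vb},r_{vab}$ for every $s$. Its value of $r_{ab}$ is the lower bound at $s=0$ and the upper bound at $s=1$. By continuity, some $s$ gives the required law.

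*Proof of Proposition 11.* Each reset acts within one pair of sister edges. The origin partition is thus determined by independent local partitions, one for each internal vertex and its two children. Replace each pair of sister edges by the construction above. ∎

*Proof of Proposition 12.* Choose $c$ below the hybrid vertex of the cycle. Choose $a$ and $b$ below the cut edges leaving two cycle vertices that are neither the top nor the hybrid.

Deleting the hybrid turns the cycle into a path, to which $o,a,b$ attach at three distinct vertices. In every displayed tree, their connecting paths meet at the middle one of these vertices. The three legs use disjoint parts of the network and are independent, so $\Delta_{oab}=0$.

The two choices at the hybrid attach $c$ to opposite ends of the path. They give two different quartet trees, so two partitions into two pairs have positive probability.

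Suppose a CDM satisfying (O) has the same distribution. By Proposition 2(a), it has the same partition law on these taxa. Let $\lambda$ be the expected number of resets hitting exactly one of $a,b$. Then $r_{oa}r_{ob}=r_{oab}^2e^\lambda$, so $\Delta_{oab}=0$ gives $r_{ab}=e^{-\lambda}$.

The absence of all such resets already gives $a\sim b$ with probability $e^{-\lambda}$. If a reset hitting both could follow one of them, $r_{ab}$ would be larger. So $a,b$ are isolated, and by Theorem 6 at most one of the types $ab,ac,bc$ can occur. A partition into two pairs requires a reset whose type is the pair without $o$. Hence at most one such partition has positive probability, a contradiction. ∎

## Appendix G: Proof of Theorem 13

There are at most $\kappa^4N^3$ relevant pattern frequencies. By Hoeffding's inequality, each differs from its expectation by more than $\eta_n$ with probability at most $2e^{-2n\eta_n^2}$. So all are within $\eta_n$ with probability at least $1-\varepsilon$. With Theorem 3, this proves part 1.

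The proofs of Theorems 8 and 9 show that the witness distribution is outside the compact set $\mathcal I$. Hence $d>0$. The bound on $n$ is equivalent to $d>2\eta_n$, which proves part 2.

For part 3, let $\sigma=f+g\le1$. All constants depend only on $\kappa,\pi,L$. We may assume that $d\le\sigma$ and that $d$ is below a suitable constant. By Proposition 2(a), there is an admissible law, marked by primes, within $O(d)$ of the partition law of the witness. All its values $r'$ are bounded below by a positive constant.

Deleting resets of types $ac$ and $bc$ changes the witness partition with probability at most $\sigma$, and leaves a tree law. Thus $\Delta'_{oac}$ and $\Delta'_{obc}$ are $O(\sigma)$, while $\Delta'_{oab}=O(d)$. By (1),

$$R_o\le|R'_o|+O(d)=O(\sqrt{d\sigma}).$$

On the other hand, $fg\le\sigma^2/4\le\omega\sigma/4$. So (3) gives

$$R_o\ge\tfrac34\,\delta(e^\ell-1)\sigma\ge\frac{3e^{-L}}{4L}\,\sigma.$$

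Comparing the two bounds gives $\sigma=O(d)$. ∎
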